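# Kolmogorov-Arnold Hazard Models Need Their Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural survival model can output the hazard and integrate it numerically, or it can output survival probabilities directly. For Kolmogorov-Arnold Networks (KANs), the first design has a dimension-free guarantee: if the log-hazard is a KAN with $r$-smooth edges, then $J$ knots per edge give error $O(J^{-r})$. We ask whether a larger fixed KAN can absorb the integral and keep this rate, and prove that it cannot. For each $k\ge2$ we construct a single KAN log-hazard, of depth three and width $k$, whose survival probabilities no spline KAN with $H$ hidden nodes approximates faster than $J^{-rH/(H+k-1)}$, up to logarithms. The bound allows any depth, free knots, unbounded coefficients and any monotone output link. It follows from an inequality on the nodes' knot counts that is sharp up to logarithms. The proof treats a spline network as a data structure, which lets it go beyond what parameter counting can show.

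## 1 Introduction

Clinical predictions are usually reported as survival probabilities at fixed horizons, whereas many flexible models are specified through the hazard. Passing from one to the other requires an integral over time, and hence many network evaluations per patient. A competing family of models avoids this cost by parameterising the cumulative hazard or the survival function itself [5, 6, 7].

KAPLAN-HR, introduced by Boulitsakis Logothetis, Wood and Liò [1], takes the first route with a B-spline KAN [2]. When the true log-hazard is a KAN with $r$-smooth edges, it estimates the survival function at rate $n^{-r/(2r+1)}\sqrt{\log n}$ in any dimension. Its authors use quadrature because no closed form is available, and they identify the repeated evaluations as a major cost.

It is natural to hope that a closed form exists in the model's own language, that is, as another KAN. This is so at depth one. Sums, products and derivatives of spline KANs are again spline networks. There is also no obstruction from metric entropy, because integration is a Lipschitz map and cannot enlarge the entropy of the class.

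We show that the hope fails. Our contributions are: (i) We prove an unconditional polynomial separation between modelling the hazard and modelling survival directly, against every fixed architecture. (ii) We deduce that the KAN class of [1] is not closed under passage from log-hazard to survival, for any $r\ge1$. (iii) We give a construction matching the underlying inequality, and show that for depth-two hazards the loss in exponent can be made arbitrarily small. (iv) Under a conjecture on data structures, we show that at depth three every fixed architecture suffers a curse of dimensionality.

## 2 Preliminaries

Covariates $\mathbf x$ lie in $[0,1]^d$ and time $t$ in $[0,1]$. A log-hazard $g$ determines
$$
\Lambda(t\mid\mathbf x)=\int_0^te^{g(\mathbf x,s)}\,ds,\qquad S(t\mid\mathbf x)=e^{-\Lambda(t\mid\mathbf x)} .
$$

**Hazard model.** Fix an integer $r\ge1$. Let $\mathcal F=\mathcal F_r^{\mathrm{KAN}}(d+1,D,Q,M_0,M)$ be the class of [1]. Its members are KANs in $(\mathbf x,t)$ with $D$ layers and hidden width $Q$. Every edge has $W^{r,\infty}$ norm at most $M$ on its bounded domain, and $\|g\|_\infty\le M_0$, where $1\le M_0<M$. We set $Q=1$ if $D=1$, and write
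$$
k=\min(d,Q).
$$

We use two results of [1], both only in the corollaries.

- By its Proposition 1, each member of such a class is approximated uniformly to $O(J^{-r})$ by a spline KAN of the same architecture with $J$ knots per edge.
- By its Corollary 2, under its conditions (C1)–(C5) and censoring positivity, KAPLAN-HR with $J_n\asymp n^{1/(2r+1)}$ knots estimates $S$ at rate $O_P(n^{-r/(2r+1)}\sqrt{\log n})$ in $L^2(P_X\otimes\mathrm{Leb}_{[0,\tau]})$.

## 3 Methodology

We compare against a deliberately large class of models. A **spline network** of order $m\ge2$ with $H\ge1$ hidden nodes computes
$$
z_j=\sum_{i=1}^d\alpha_{ij}(x_i)+\sum_{i<j}\varphi_{ij}(z_i),\qquad j=1,\dots,H+1,
$$
and outputs $f=z_{H+1}$. The input edges $\alpha_{ij}$ are arbitrary Borel functions. Hidden node $i$ carries a partition of $\mathbb R$ into $J_i$ intervals, called its **pieces**. On each piece, every outgoing edge $\varphi_{ij}$ is a polynomial of degree less than $m$. We impose no continuity and no bound on the coefficients.

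A **direct predictor** is a function $\psi\circ f$ with $\psi:\mathbb R\to\mathbb R$ monotone. Both $f$ and $\psi$ may be chosen afresh at each horizon $t$. This covers spline KANs in $(\mathbf x,t)$ for $S$, $\Lambda$ or $\log\Lambda$. It also covers Cox and accelerated failure time models with a spline KAN score and any baseline.

A hazard model reaches accuracy $N^{-r}$ with $O(N)$ pieces per node. We measure how far a direct predictor exceeds this budget by its **overhead**
$$
\omega_N(f)=\prod_{j=1}^H\max\{1,J_j/N\}.
$$

Our hard example is a single-index model with time-varying coefficients:
$$
e^{g^*(\mathbf x,t)}=1+a\,\phi\big(x_1+\gamma(t)x_2+\dots+\gamma(t)^{k-1}x_k\big). \tag{1}
$$
Here $a>0$ is small and $\gamma$ is a smooth staircase with infinitely many steps. Each step adds a ridge function with a new direction to the cumulative hazard. Integration over time therefore acts as an infinitely wide hidden layer.

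## 4 Theoretical Analysis

**Assumptions.**

- (A1) $D\ge3$ and $k\ge2$.
- (A2) The covariates are uniform, and $\|\cdot\|_2$ is the norm of $L^2([0,1]^d)$.

**Theorem 1 (Cost of removing the integral).** *Under (A1)–(A2), there are $g^*\in\mathcal F$ and $C=C(r,k)$ with the following property. Fix $m\ge2$ and $t_0\in(0,1]$. For all sufficiently large $N$, all $t\in[t_0,1]$, and every direct predictor $\psi\circ f$ of order $m$ with $H\le\log N$ hidden nodes,*
$$
\omega_N(f)\le\frac{N^{k-1}}{(\log N)^C}
\quad\Longrightarrow\quad
\|\psi\circ f-S^*(t\mid\cdot)\|_2\ge\frac{N^{-r}}{(\log N)^C}.
$$

**Corollary 1 (Loss in the grid exponent).** *For the same $g^*,m,t_0$ and all sufficiently large $J$, every direct predictor with $H\le k^{-1}\log J$ hidden nodes and at most $J$ pieces per node satisfies*
$$
\|\psi\circ f-S^*(t\mid\cdot)\|_2\ge J^{-rH/(H+k-1)}(\log J)^{-C'},\qquad t\in[t_0,1],
$$
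*where $C'=C'(r,k)$.*

To see this, take $N=J^{H/(H+k-1)}(\log J)^C$. Then $H\le\log N\le 2\log J$ and $(J/N)^H=N^{k-1}(\log J)^{-C(H+k-1)}$, so Theorem 1 applies. In particular, keeping the rate $J^{-r}$ up to logarithms requires $H\gtrsim\log J/\log\log J$.

**Corollary 2 (No closed form).** *For every $t>0$, none of $S^*(t\mid\cdot)$, $\Lambda^*(t\mid\cdot)$ and $\log\Lambda^*(t\mid\cdot)$ is a KAN with $W^{r,\infty}$ edges, of any depth, width or norm.*

Otherwise [1, Proposition 1] would give error $O(J^{-r})$ with $H$ fixed, contradicting Corollary 1.

**Corollary 3 (Estimation).** *Suppose an estimator returns, at each horizon, a direct predictor with fixed $m$ and $H$ and with $O(n^{1/(2r+1)})$ pieces per node. At $g^*$, for large $n$ and every sample, its error in $L^2(P_X\otimes\mathrm{Leb}_{[0,\tau]})$ is at least*
$$
n^{-\frac{r}{2r+1}\cdot\frac{H}{H+k-1}}(\log n)^{-C''}.
$$

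This follows by integrating the square of Corollary 1 over $t\in[\tau/2,\tau]$. With the same number of knots, KAPLAN-HR is polynomially more accurate.

**Theorem 2 (Upper bounds).** *Let $g\in\mathcal F$, with any $D$ and $Q$, and let $t\in[0,1]$.*

1. *For every integer $N\ge1$, some direct predictor of order 3 has uniform error $O(N^{-r})$ for $S(t\mid\cdot)$. It has a bounded number of hidden nodes, at most $N^k$ pieces per node, and $\omega_N\le N^{k-1}$.*
2. *If $D=2$ and $\alpha<r$, some fixed architecture with at most $J$ pieces per node has uniform error $O(J^{-\alpha})$.*

By part 1, the threshold $N^{k-1}$ in Theorem 1 is sharp up to logarithms, and the condition $k\ge2$ is necessary.

The loss in Corollary 1 shrinks as $H$ grows. A loss independent of $H$ follows from the next hypothesis, which is unproved. It is a weak form of the $k$-set extension of the strong set-disjointness conjecture [23].

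- (SD) For no $\delta>0$ can a word-RAM data structure store arbitrary sets $A_1,\dots,A_U\subseteq\{1,\dots,U\}$ in $O(U^{k-\delta})$ words of $O(\log U)$ bits and decide in constant time whether $A_{i_1}\cap\dots\cap A_{i_k}$ is empty.

**Theorem 3 (Conditional curse of dimensionality).** *Assume (A1) and (SD). Suppose a fixed KAN architecture, with continuous B-splines on $J$ uniform knots and bounded coefficients, approximates $S(1\mid\cdot)$ to $O(J^{-\alpha})$ in the supremum norm, uniformly over $g\in\mathcal F$. Then $\alpha\le(2r^2+1)/k$.*

**Proof outline.** One evaluation of a spline network reads only one piece at each node. Theorem 1 exploits this through four propositions, proved in Appendix A.

1. *Sampling.* We keep $O(HN)$ pieces, chosen so that the inputs which can still be evaluated remain well spread.
2. *Counting.* What remains has a short description, however many pieces the original network had.
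3. *Ridge lower bound.* No such description can locate a well-spread set on which a random sum of many ridge functions is small. An accurate predictor would locate one.
4. *Embedding.* One hazard of the form (1) generates these ridge sums at every scale.

**SiLU residuals.** Consider a fixed architecture of depth $D'$ with continuous B-splines on $J$ uniform knots, bounded coefficients and bounded SiLU weights. Its layers are $O(J)$-Lipschitz. Replacing SiLU on each knot interval by a Taylor polynomial of degree $m-1$ changes the output by $O(J^{D'-m})$. Since $m$ is arbitrary, Corollary 1 extends to these networks when the link is Lipschitz.

**The reverse direction.** Suppose $\Lambda$ is a KAN with $C^1$ spline edges and $H$ hidden nodes. The chain rule and the identity $4uv=(u+v)^2-(u-v)^2$ express $\partial_t\Lambda$ as a spline network with $O(H^2)$ hidden nodes and no new knots. So passing from the cumulative hazard to the hazard has no comparable cost.

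## 5 Related Work

**Neural survival models.** KAPLAN-HR [1], SurvKAN [3] and the model of Lee et al. [4] integrate a learned hazard by the rectangle, trapezoidal and Gauss-Legendre rules respectively. Direct parameterisations include those of Royston and Parmar [5], Omi et al. [6] and Rindt et al. [7]. We know of no earlier separation between the approximation rates of the two designs.

**Kolmogorov-Arnold Network approximation guarantees.** Dimension-free rates under a compositional assumption appear in [8, 2, 9, 1], and Ni et al. [10] study the curse of dimensionality for KANs. The standard lower bounds compare the richness of a target class with that of the networks, as in Vitushkin's theorem [11] and VC-dimension arguments [12]. Here the survival functions have entropy $O(\varepsilon^{-1/r})$, so such comparisons stop at the exponent $r$. Counting polynomial regions [13] does not help either, since $k$ nodes with $N$ pieces can already create $N^k$ regions. Ostrowski [14] excluded analytic superpositions by means of differential equations. Corollary 2 needs no analyticity and includes Lipschitz edges.

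**Data structure lower bounds.** Our argument adapts cell sampling, due to Siegel [15], Panigrahy et al. [16] and Larsen [17]. Hansen et al. [18] connect Hilbert's thirteenth problem with circuit complexity. Cell sampling is usually applied when every large set of queries reveals much of the data. Smoothness prevents that here, because the points of a small cube reveal little. We handle this by sampling adaptively, node by node, and tracking a second moment. Real coefficients are counted as in [19, 20]. The constructions in Theorem 2 use familiar ideas: encoding a cell by its address, as in [21], and Smolyak's sparse grids [22].

## 6 Conclusion

The integral in KAPLAN-HR contributes approximation power that no fixed spline architecture can replace at the same grid exponent. This already happens for a single-index hazard with two covariates and one time-varying coefficient. For depth at least three, the worst-case overhead of removing the integral at accuracy $N^{-r}$ is $N^{\min(d,Q)-1}$, up to logarithms.

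**Limitations.** Sharpness refers to the overhead. With equal grids at all nodes and $H$ large, we only locate the best exponent between $r/k$ and $rH/(H+k-1)$. Theorem 3 is conditional. We do not know whether depth-two hazards allow the exact exponent $r$. The results are asymptotic and worst-case, and they do not prevent a direct model with many more knots from being statistically optimal.

## Appendix A. Proofs

### A.1 Notation

In the proof of Theorem 1, the constants $c,C$ depend only on $r,k$ and may change between lines. The constant $C_m$ may also depend on $m$. Thresholds for "large $\nu$" may depend on all fixed parameters.

For a measure $\mu$ on a finite set, $|\mu|$ is its total mass. For a kernel $q$ on that set, write
$$
q[\mu]=\sum_{y,y'}q(y,y')\mu(y)\mu(y').
$$

### A.2 Setup

For a large integer $\nu$, set
$$
N=2^\nu,\qquad L=\nu^5,\qquad \delta=(3L)^{-2r-1},\qquad\gamma_l=l^{-2r}\quad(l\ge1).
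$$
By the mean value theorem,
$$
|\gamma_l-\gamma_{l'}|\ge\delta\qquad\text{whenever }L<l\le2L\text{ and }l'\ne l. \tag{2}
$$

Write $P_y(s)=\sum_{j=1}^ky_js^{j-1}$. Fix a smooth function $b$ supported in $[-2,2]$, with $\int b=0$ and $b\ge1$ on $[0,1]$. With independent standard Gaussians $\xi_{l,i}=\xi_{l,i}^{(\nu)}$, define the ridge sum
$$
R_\nu(y)=\frac1{\sqrt L}\sum_{l=L+1}^{2L}\sum_{i=0}^{kN}\xi_{l,i}\,b\big(NP_y(\gamma_l)-i\big)=:\langle v_y,\xi\rangle,\qquad y\in[0,1]^k .
$$
For $u\in[0,1)^k$, let $\Omega_u=(u+\{0,\dots,N-1\}^k)/N$ be the shifted grid.

A **thinning** of a spline network is a list of functions $W_j:\mathbb R\to\{0,1,2,\dots\}$, for $j\le H$, with $W_j$ constant on each piece of node $j$. A piece is **retained** if $W_j\ne0$ on it. Put $W(y)=\prod_jW_j(z_j(y))$. In Propositions 1–3, networks have $k$ inputs.

### A.3 Propositions

**Proposition 1 (Sampling bound).** *Let $f$ be a spline network and $\mu_0$ a probability measure on $\Omega_u$. There is a random thinning such that $\mu=W\mu_0$ satisfies:*

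1. *$\mathbb E\mu=\mu_0$, and $W_j\le\max\{1,J_j/N\}$ for all $j$;*
2. *the expected number of retained pieces is at most $4HN$;*
3. *$\mathbb E\,q[\mu]\le q[\mu_0]+H\|q\|_\infty/N$ for every kernel $q\ge0$.*

**Proposition 2 (Counting bound).** *Let $\mathcal M$ be the set of measures on $\Omega_u$ of the form*
$$
\mu(y)=h^{-1}\,\mathbb 1\{f(y)\in I\}\,W(y).
$$
*Here $h\in\{1,\dots,N^k\}$, $I$ is a compact interval, and $f$ is any spline network of order $m$ with $H\le\nu$. The thinning has all $W_j\le N^k$ and retains at most $20HN$ pieces. Then $\log|\mathcal M|\le C_mN\nu^4$.*

**Proposition 3 (Ridge lower bound).** *There are $c_0,C_0>0$, depending only on $r,k$, with the following property. For each $m$ and large $\nu$, with probability at least $1-CL/N$,*
$$
\|\psi\circ f-R_\nu\|_{L^2([0,1]^k)}\ge c_0
$$
*for all direct predictors of order $m$ with $H\le\nu$ and $\omega_N(f)\le N^{k-1}\nu^{-C_0}$.*

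**Proposition 4 (Embedding).** *Assume (A1). Fix coefficients with $\max_{l,i}|\xi_{l,i}^{(\nu)}|\le\nu$ for all large $\nu$. Then there is $g^*\in\mathcal F$, depending only on $x_1,\dots,x_k,t$, with the following property. For large $\nu$ there are a cube $\mathbf c_\nu+\sigma_\nu[0,1]^k\subset[0,1]^k$ with $\sigma_\nu\ge\nu^{-C}$ and a number $\varepsilon_\nu\in[N^{-r}\nu^{-C},N^{-r}]$ such that*
$$
\Lambda^*(t\mid\mathbf c_\nu+\sigma_\nu y)=t+\varepsilon_\nu\big(R_\nu(y)+o(1)\big),
$$
*uniformly over $y\in[0,1]^k$ and $t\in[1/L,1]$.*

### A.4 Proof of Theorem 1

**Step 1 - Choice of hazard.** The failure probabilities in Proposition 3 are summable in $\nu$. So are the probabilities
$$
\mathbb P\big(\max_{l,i}|\xi_{l,i}|>\nu\big)\le2L(kN+1)e^{-\nu^2/2}.
$$
By Borel-Cantelli, there is a realisation such that the coefficient bound holds for all large $\nu$ and, for every $m$, so does the conclusion of Proposition 3. Let $g^*$ be the log-hazard that Proposition 4 assigns to it.

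**Step 2 - Rescaling.** Rounding $N$ up to a power of two cannot increase $\omega_N$. After enlarging $C$, it therefore suffices to treat $N=2^\nu$ with $1/L\le t_0$ and $\omega_N(f)\le N^{k-1}\nu^{-C_0}$.

Since $|R_\nu|\le\nu^C$ and $\varepsilon_\nu\le N^{-r}$, expanding the exponential gives
$$
\frac{1-e^tS^*(t\mid\mathbf c_\nu+\sigma_\nu y)}{\varepsilon_\nu}=R_\nu(y)+o(1).
$$
Let $\hat S=\psi\circ f$ and fix $x_{k+1},\dots,x_d$. The function $y\mapsto(1-e^t\hat S(\mathbf c_\nu+\sigma_\nu y))/\varepsilon_\nu$ is a direct predictor with the same hidden nodes and pieces. Its distance from $R_\nu$ is thus at least $c_0$.

**Step 3 - Error bound.** Undo the rescaling and integrate over the remaining covariates. For large $\nu$,
$$
\|\hat S-S^*(t\mid\cdot)\|_2\ge\frac{c_0}{2e}\,\varepsilon_\nu\,\sigma_\nu^{k/2}\ge N^{-r}(\log N)^{-C}.\qquad\blacksquare
$$

### A.5 Proofs of propositions

**Proof of Proposition 1.** We define $\mu_j(y)=W_j(z_j(y))\mu_{j-1}(y)$ successively and take $\mu=\mu_H$. For a piece $E$ of node $j$, let
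$$
a_E=\mu_{j-1}\{y:z_j(y)\in E\},\qquad \pi_E=Na_E+N/J_j,\qquad w_E=\max\{1,\lfloor1/\pi_E\rfloor\}.
$$
Given the past, and independently across pieces, set $W_j=w_E$ on $E$ with probability $1/w_E$. Otherwise set $W_j=0$ on $E$.

Each value of $W_j$ has conditional mean one, and $w_E\le\max\{1,J_j/N\}$. This proves part 1.

Since $1/w_E\le2\pi_E$, the expected number of pieces retained at node $j$ is at most $2N\,\mathbb E|\mu_{j-1}|+2N=4N$. This proves part 2.

The conditional mean of $W_j(z_j(y))W_j(z_j(y'))$ is $w_E$ if both node values lie in the same piece $E$, and is one otherwise. Also $(w_E-1)a_E\le1/N$. Hence
$$
\mathbb E\big(q[\mu_j]\mid\mu_{j-1}\big)\le q[\mu_{j-1}]+\|q\|_\infty\sum_E(w_E-1)a_E^2\le q[\mu_{j-1}]+\|q\|_\infty\frac{|\mu_{j-1}|}N .
$$
Taking expectations and summing over $j$ proves part 3. ∎

**Proof of Proposition 2.** Put $K=20\nu N$. First fix $H$, $h$, the number of retained pieces at each node, and their weights. There are at most $\nu N^k(K+1)^\nu N^{kK}\le e^{CN\nu^2}$ such choices.

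Because $\Omega_u$ is finite, each retained piece can be shrunk to a compact interval containing the same node values. Let $\theta\in\mathbb R^p$ list:

- the values of the input edges at the $N$ grid coordinates;
- the endpoints of $I$ and of the retained intervals;
- the polynomial coefficients of the outgoing edges on the retained intervals.

Then $p\le kN(H+1)+2+K(2+mH)\le C_mN\nu^2$.

For any $\theta\in\mathbb R^p$ and $y\in\Omega_u$, evaluate the nodes in order. At each hidden node, select the first listed interval that contains its value. If there is none, stop and return zero. At the output, test membership in $I$. At the true $\theta$, these selections and tests determine $\mu(y)$. The discarded pieces are never used.

Suppose the selections before node $j$ are fixed for all $y$. Then each $z_j(y)$ still to be evaluated is a fixed polynomial in $\theta$. Its degree is at most $m^{j-1}$, by induction from $1+(m-1)m^{j-2}\le m^{j-1}$.

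The selections at node $j$, or the final tests if $j=H+1$, are therefore determined by the signs of at most $2KN^k$ polynomials of degree at most $m^H$. By Lemma 1, each of the $H+1$ stages multiplies the number of possibilities by at most
$$
(16e\,m^HKN^k)^p\le e^{C_m\nu p}.
$$
The total is at most $e^{C_mN\nu^4}$. ∎

**Proof of Proposition 3.** Take $q$ and $C_1$ from Lemma 3, and set $C_0=C_1+5$. Fix $u$. For a measure $\mu$ on $\Omega_u$, put $\Gamma_\mu=\sum_y\mu(y)v_yv_y^\top$. Then
$$
\sum_y\mu(y)R_\nu(y)^2=\xi^\top\Gamma_\mu\xi,\qquad\operatorname{tr}\Gamma_\mu\ge|\mu|,
$$
and Lemma 3 gives
$$
\|\Gamma_\mu\|_F^2=\sum_{y,y'}\mu(y)\mu(y')\langle v_y,v_{y'}\rangle^2\le q[\mu]+C\nu^{C_1}|\mu|\max_y\mu(y). \tag{3}
$$

*Two likely events.* The variances of $R_\nu(y)$ are bounded, so $\mathbb P(|R_\nu(y)|\le1/20)\ge4\rho$ for a constant $\rho>0$. Let $\mathcal E_1$ be the event that $|R_\nu|\le1/20$ on a fraction at least $2\rho$ of the grid. By Lemma 3, this fraction has variance at most $9L/N$. Chebyshev's inequality gives $\mathbb P(\mathcal E_1^c)\le CL/N$.

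Let $C_2=C_2(r,k)$ be the constant obtained in (5) below. Let $\mathcal E_2$ be the event that
$$
\xi^\top\Gamma_\mu\xi>\tfrac14\quad\text{for all }\mu\in\mathcal M\text{ with }|\mu|\ge\tfrac12\text{ and }\|\Gamma_\mu\|_F^2\le\frac{C_2}{LN}. \tag{4}
$$
The set $\mathcal M$ is deterministic. Lemma 2 and Proposition 2 give
$$
\mathbb P(\mathcal E_2^c)\le\exp\Big(C_mN\nu^4-\frac{N\nu^5}{64C_2}\Big)\le\frac1N
$$
for large $\nu$.

*No accurate predictor on the grid.* Fix $\xi\in\mathcal E_1\cap\mathcal E_2$. Suppose that a predictor $\hat R=\psi\circ f$ as in the statement has mean squared error at most $\rho/400$ on $\Omega_u$.

Its error exceeds $1/20$ on a fraction at most $\rho$ of the grid. Hence the set $A=\{y\in\Omega_u:|\hat R(y)|\le1/10\}$ has at least $\rho N^k$ points. By monotonicity of $\psi$, we have $A=\{y\in\Omega_u:f(y)\in I\}$ for a compact interval $I$.

Let $\mu_0$ be uniform on $A$. The triangle inequality and Lemma 3 give
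$$
\sum_y\mu_0(y)R_\nu(y)^2\le\Big(\frac1{10}+\frac1{20}\Big)^2=\frac9{400},\qquad q[\mu_0]\le\frac{C}{\rho^2LN}.
$$

Apply Proposition 1. Part 3 with the constant kernel gives $\operatorname{Var}|\mu|\le H/N$. Use Chebyshev's inequality once and Markov's inequality three times. With probability at least $2/5-4H/N>0$, at most $20HN$ pieces are retained and
$$
\tfrac12\le|\mu|\le\tfrac32,\qquad\xi^\top\Gamma_\mu\xi\le\frac{45}{400},\qquad q[\mu]\le\frac{C}{LN}+\frac{CH}{L^2N}.
$$
Fix such an outcome. Then $\mu\in\mathcal M$, since each $W_j\le\omega_N(f)\le N^k$. Moreover,
$$
\max_y\mu(y)\le\frac{\omega_N(f)}{\rho N^k}\le\frac{\nu^{-C_1}}{\rho LN}.
$$
As $H\le L$, inequality (3) yields
$$
\|\Gamma_\mu\|_F^2\le\frac{C_2}{LN} \tag{5}
$$
with $C_2$ depending only on $r,k$. Since $45/400<1/4$, this contradicts (4).

*From grids to the cube.* Viewed on the index set $\{0,\dots,N-1\}^k$, the finite set $\mathcal M$ does not depend on $u$, because input edges are arbitrary. So $\mathcal E_1\cap\mathcal E_2$ is jointly measurable in $(u,\xi)$.

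By Fubini's theorem and Markov's inequality, with probability at least $1-CL/N$ it holds for a set of shifts $u$ of measure at least $1/2$. The squared $L^2$ error is the average over $u$ of the mean squared grid error. It is therefore at least $c_0^2:=\rho/800$. ∎

**Proof of Proposition 4.**

*The staircase.* Put $\gamma(0)=0$. Let $\gamma=\gamma_l$ on the $l$-th plateau $[\frac1{2l},\frac1{2l-1}]$, whose length is $\tau_l\asymp l^{-2}$. On the ramp $[\frac1{2l+1},\frac1{2l}]$, with affine coordinate $s\in[0,1]$, let
$$
\gamma=\gamma_{l+1}+(\gamma_l-\gamma_{l+1})\chi(s),
$$
where $\chi(0)=0$, $\chi(1)=1$ and $\chi'(s)\propto s^r(1-s)^r$. On this ramp $\gamma^{(i)}=O(l^{2i-2r-1})$ for $1\le i\le r$, which tends to zero as $l\to\infty$. Thus $\gamma\in C^r[0,1]$, and $\gamma$ is nondecreasing.

*The cubes.* Set
$$
\mathbf c_\nu=(\nu^{-1},\nu^{-3},0,\dots,0),\qquad\sigma=\sigma_\nu=\frac{\nu^{-3}\delta}{k+2}.
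$$
For $\mathbf x=\mathbf c_\nu+\sigma y$ and $s\in[0,1]$,
$$
P_{\mathbf x}(s)=\nu^{-1}+\nu^{-3}s+\sigma P_y(s)\in U_\nu:=[\nu^{-1},\nu^{-1}+2\nu^{-3}],\qquad P_{\mathbf x}'(s)\ge\nu^{-3}. \tag{6}
$$
The intervals $U_\nu$ are disjoint for large $\nu$.

*The profile.* Put $o_l=\nu^{-1}+\nu^{-3}\gamma_l$ and $A_\nu=(\sigma/N)^r\nu^{-2}L^{-2}$. Define
$$
\phi_\nu(z)=\frac{A_\nu}{\sqrt L}\sum_{l=L+1}^{2L}\frac1{\tau_l}\sum_{i=0}^{kN}\xi_{l,i}\,b\Big(\frac{N(z-o_l)}\sigma-i\Big).
$$
The $l$-th block is supported in the window $(o_l-\sigma,\,o_l+(k+1)\sigma)\subset U_\nu$. By (2), $o_l$ is at distance at least $(k+2)\sigma$ from every other $o_{l'}$. In particular the windows are disjoint.

At most five terms are nonzero at any point. For $0\le i\le r$, it follows that
$$
\|\phi_\nu^{(i)}\|_\infty\le CA_\nu L^2\nu(N/\sigma)^i\le C/\nu .
$$
So $\phi=\sum_{\nu\ge\nu_0}\phi_\nu$, with $\nu_0$ large, is a compactly supported $C^r$ function. Define $g^*$ by (1), and set $\varepsilon_\nu=aA_\nu$. For fixed $a\in(0,1]$, the stated bounds on $\sigma_\nu$ and $\varepsilon_\nu$ hold for large $\nu$.

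*Membership in $\mathcal F$.* The $k$ functions
$$
u_1=x_1-\tfrac12\sum_{j=2}^k\big(x_j^2+\gamma(t)^{2j-2}\big),\qquad u_j=x_j+\gamma(t)^{j-1}\quad(2\le j\le k)
$$
are additive in $(\mathbf x,t)$, and $P_{\mathbf x}(\gamma(t))=u_1+\frac12\sum_{j\ge2}u_j^2$.

Let the first layer compute the $\kappa u_j$. Let the second compute
$$
\kappa^2(\kappa u_1)+\frac\kappa2\sum_{j\ge2}(\kappa u_j)^2=\kappa^3P_{\mathbf x}(\gamma(t)).
$$
Let the next $D-3$ layers multiply by $\kappa$, and let the last edge be $v\mapsto\log(1+a\phi(\kappa^{-D}v))$. Unused edges are zero. Choosing first $\kappa$ and then $a$ small enough meets all the norm bounds.

*Plateaus.* By (6), only $\phi_\nu$ contributes on the $\nu$-th cube. On plateau $l$ its argument is $o_l+\sigma P_y(\gamma_l)\in[o_l,o_l+k\sigma]$. This lies in window $l$ if $L<l\le2L$, and in no window otherwise. For $t\ge1/L$, the plateaus therefore contribute exactly $\varepsilon_\nu R_\nu(y)$ to $\Lambda^*-t$.

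*Ramps.* Since $P_{\mathbf x}$ is increasing, only the ramps with $L\le l\le2L$ can meet a window. All of them end before time $1/L$. On one such ramp, write
$$
\zeta(s)=P_{\mathbf x}\big(\gamma_{l+1}+(\gamma_l-\gamma_{l+1})\chi(s)\big).
$$
Then $|\zeta''|\le C$. For $0<\eta<1/2$, (2) and (6) give $\zeta'\ge\nu^{-C}\eta^r$ on $[\eta,1-\eta]$.

We have $\|\phi_\nu\|_\infty\le\nu^CA_\nu$. Because $\int b=0$, the function $\phi_\nu$ has an antiderivative $\Phi$ with $\|\Phi\|_\infty\le\nu^CA_\nu/N$. Integration by parts gives
$$
\int_\eta^{1-\eta}\phi_\nu(\zeta)\,ds=\Big[\frac{\Phi(\zeta)}{\zeta'}\Big]_\eta^{1-\eta}+\int_\eta^{1-\eta}\frac{\Phi(\zeta)\zeta''}{(\zeta')^2}\,ds .
$$
Adding the two end intervals,
$$
\Big|\int_0^1\phi_\nu(\zeta)\,ds\Big|\le\nu^CA_\nu\big(\eta+N^{-1}\eta^{-2r}\big).
$$
With $\eta=N^{-1/(2r+1)}$ this is $o(A_\nu)$, uniformly in $l$ and $y$. The ramps have total length at most one, so they contribute $o(\varepsilon_\nu)$. ∎

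### A.6 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Extend the edges of $g$ to $\mathbb R$ with bounded $W^{r,\infty}$ norms. As observed in [1], the first layer splits as $F(\mathbf x)+G(t)$, where each coordinate of $F$ is additive. We approximate $\Lambda$ and use the 1-Lipschitz link $\psi(v)=e^{-\max(v,0)}$.

*Part 1.* If $Q<d$, then $\Lambda(t\mid\mathbf x)=\Psi(F(\mathbf x))$ for a function $\Psi$ of $k$ variables. Its $W^{r,\infty}$ norm is bounded on a cube containing the range of $F$. If $Q\ge d$, the same holds with $F$ replaced by the identity.

Rescale so that $F$ takes values in $[0,1)^k$. Taylor polynomials on $N^k$ equal cubes approximate $\Psi$ to $O(N^{-r})$. Lemma 4 implements them with only one node having more than $N$ pieces, so $\omega_N\le N^{k-1}$.

*Part 2.* At depth two, $\Lambda(t\mid\mathbf x)=\Psi(F(\mathbf x))$. After rescaling $F$ into $[0,1)^Q$,
$$
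\Psi(u)=\int_0^t\prod_{j=1}^Qh_{j,s}(u_j)\,ds,
$$
where the $h_{j,s}$ are uniformly bounded in $W^{r,\infty}[0,1]$.

Fix an integer $B\ge2$. Let $\Pi_i$ be piecewise Taylor approximation of degree $r-1$ on $B^i$ equal intervals. Put $\Delta_0=\Pi_0$ and $\Delta_i=\Pi_i-\Pi_{i-1}$. Then $\|\Delta_ih_{j,s}\|_\infty=O(B^{-r(i-1)})$, uniformly in $B$.

Expanding the product gives $\Psi=\sum_{\mathbf i}\Psi_{\mathbf i}$ over $\mathbf i\in\mathbb N_0^Q$. Each $\Psi_{\mathbf i}$ is piecewise polynomial on a product grid of $B^{|\mathbf i|}$ boxes, and $\|\Psi_{\mathbf i}\|_\infty=O(B^{-r(|\mathbf i|-Q)})$.

For a fixed integer $p$, keep the terms with $|\mathbf i|\le p+Q$. The error is $O(B^{-rp})$. Lemma 4 implements the kept terms with a number of nodes independent of $B$ and at most $B^{p+Q}$ pieces per node. Take $B=\lfloor J^{1/(p+Q)}\rfloor$, with $p$ so large that $rp/(p+Q)\ge\alpha$. ∎

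**Proof of Theorem 3.** Let $\beta$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Given $A_1,\dots,A_U$, put $h=cU^{-2r}$ and
$$
\varphi(u)=h\sum_{i=1}^U\sum_{s\in A_i}\beta\big(U^2u-U(i-1)-s+\tfrac12\big),
$$
$$
g(\mathbf x,t)=c\Big(\sum_{j=1}^k\varphi(x_j+t/U)-(k-1)h\Big)_+^r .
$$
The bumps have disjoint supports. Rescaling the nodes as in Proposition 4 shows that $g\in\mathcal F$ for a small constant $c$ independent of $U$.

Take $x_j=(i_j-1)/U$. Then $\varphi(x_j+t/U)=h\sum_{s\in A_{i_j}}\beta(Ut-s+\frac12)$.

- If the $k$ sets have empty intersection, then $g(\mathbf x,\cdot)=0$ and $S(1\mid\mathbf x)=e^{-1}$.
- Otherwise $g\ge0$ everywhere, and $g(\mathbf x,\cdot)=ch^r$ on an interval of length $1/(2U)$. Hence $S(1\mid\mathbf x)\le e^{-1}-c'U^{-2r^2-1}$.

The assumed network distinguishes the two cases with $J=O(U^{(2r^2+1)/\alpha})$. Its edges are $O(J)$-Lipschitz and its depth is fixed, so arithmetic with $O(\log U)$ bits is accurate enough. It occupies $O(J)$ words. Since the knots are uniform, one evaluation takes constant time. By (SD), $(2r^2+1)/\alpha\ge k$. ∎

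### A.7 Technical Lemmas

**Lemma 1 (Warren's bound; see [19]).** *Any $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realise at most $(8e\Delta s)^p$ sign vectors in $\{-1,0,1\}^s$.*

The cited bound is $(8e\Delta s/p)^p$ for $s\ge p$. For $s<p$, the trivial bound $3^s$ suffices.

**Lemma 2 (Gaussian lower tail; [24, Lemma 1]).** *If $\xi$ is a standard Gaussian vector and $\Gamma\ne0$ is positive semidefinite, then for $x>0$,*
$$
\mathbb P\big(\xi^\top\Gamma\xi\le\operatorname{tr}\Gamma-x\big)\le\exp\big(-x^2/(4\|\Gamma\|_F^2)\big).
$$

**Lemma 3 (Correlations of the ridge sum).** *Say that $y,y'\in\Omega_u$ collide at $l\in(L,2L]$ if $|P_{y-y'}(\gamma_l)|\le4/N$. Call them neighbours if they collide at $k$ or more indices. Let $q(y,y')$ be zero for neighbours and $\langle v_y,v_{y'}\rangle^2$ otherwise. For large $\nu$:*

1. *$1\le|v_y|^2\le C$.*
2. *$R_\nu(y)$ and $R_\nu(y')$ are independent for all but a fraction $9L/N$ of pairs.*
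3. *$\|q\|_\infty\le C/L^2$, and the average of $q$ over $\Omega_u^2$ is at most $C/(LN)$.*
4. *Each point has at most $\nu^{C_1}$ neighbours, including itself, where $C_1=C_1(r,k)$.*

*Proof.* For each $l$ we have $NP_y(\gamma_l)\in[0,kN]$. At least one translate of $b$ is at least one there, and at most five are nonzero. This gives part 1.

If there is no collision at $l$, the $l$-th blocks of $v_y$ and $v_{y'}$ have disjoint supports. Given $y$, $l$ and $y_2',\dots,y_k'$, at most nine values of $y_1'$ give a collision. So a fraction at most $9L/N$ of pairs collide at some index. This gives part 2.

Each collision contributes at most $C/L$ to $|\langle v_y,v_{y'}\rangle|$, and non-neighbours have fewer than $k$ collisions. Together with the preceding count, this gives part 3.

For neighbours, the polynomial $P_{y-y'}$ has degree less than $k$ and is bounded by $4/N$ at $k$ points of $[0,1]$. By (2), these points are $\delta$-separated. Lagrange interpolation gives $|y-y'|_\infty\le C\delta^{1-k}/N$. At most $(C\delta^{1-k})^k\le\nu^{C_1}$ grid points $y'$ satisfy this. ∎

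**Lemma 4 (Lookup tables).** *Let $F:[0,1]^d\to[0,1)^s$ have additive coordinates. Let $T$ be piecewise polynomial, of degree less than $r$ in each variable, on a grid of $n_1\times\dots\times n_s$ equal half-open boxes. Then $T\circ F$ is a spline network of order 3 whose number of hidden nodes depends only on $r,s$. One node has $n_1\cdots n_s$ pieces, $s$ nodes have $n_1,\dots,n_s$ pieces, and the rest have one piece.*

*Proof.* Use $s$ nodes for the $F_j$. One further node computes the address $\sum_jn_1\cdots n_{j-1}\lfloor n_jF_j\rfloor$ of the box containing $F$. Piecewise constant edges leaving this node return the coefficients of $T$ on that box. Evaluating the polynomial takes a bounded number of additions and multiplications, and each multiplication is implemented by $4uv=(u+v)^2-(u-v)^2$. ∎
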